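# When Does an Energy Prior Keep the Causal Pathways of Its Prior DAG?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy priors centre Bayesian structure learning on a prior directed acyclic graph (DAG). The local-global energy (LGE) prior includes the Structural Intervention Distance in order to encode the causal pathways of that DAG. We ask whether a draw from the prior contains those pathways. Often it does not, because breaking a pathway makes room for arcs that acyclicity would otherwise forbid. For sparse prior DAGs with $N$ nodes, we find the sharp worst-case threshold. Below it, every prior arc survives; above it, order $N^2$ ancestral relations can be lost. With the published robust calibration and any fixed weight, the threshold is below $8\log N$ anticipated errors. When the number of errors is of order $N$, we determine what happens to disjoint long pathways: they break into fragments of an explicit length of order $\log^2N$, and every causal ordering of the draw inverts asymptotically half of their ancestral relations. We also give a calibration rule that protects the pathways of every prior DAG at every $N$, and show that its constant is optimal.

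**MSC2020:** Primary 62H22; secondary 62F15, 05C80.

**Keywords:** Directed Acyclic Graphs, Energy-Based Priors, Prior Calibration, Phase Transitions, Structural Intervention Distance.

## 1 Introduction

Directed acyclic graphs (DAGs) describe causal systems at two levels. Their arcs represent direct effects, and their directed paths determine which variables an intervention can reach. Prior knowledge often concerns the second level: a signalling cascade states that each of its members lies upstream of all the later ones.

A standard way to use such knowledge is to assemble it into a *prior DAG* and penalise departures from it (Heckerman et al., 1995). The priors of Castelo and Siebes (2000), Imoto et al. (2004) and Werhli and Husmeier (2007) do this one arc at a time. Scutari et al. (2026) added a penalty on the Structural Intervention Distance (SID; Peters and Bühlmann, 2015), obtaining the *local-global energy* (LGE) prior. They also derived a *robust decay*, which loosens the prior according to the number of errors anticipated in the prior DAG.

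Their guarantees bound the probabilities of individual DAGs and of Hamming shells. Once the prior is loosened, however, almost all its mass lies on DAGs with many additional arcs. It is then natural to ask whether these DAGs still contain the pathways that the prior was built to encode.

Acyclicity is known to interfere with prior specification. Scutari (2013) studied the dependence it induces between arcs, and Rittel and Tschiatschek (2023) the constraints it places on their marginal probabilities. Borboudakis and Tsamardinos (2013) placed priors directly on paths, estimating the necessary DAG counts by sampling. Precise asymptotics are available for sparse random DAGs without a prior DAG (de Panafieu and Dovgal, 2020). For energy priors, the normalising constant is usually bounded or approximated by relaxing acyclicity (Imoto et al., 2004; Werhli and Husmeier, 2007; Scutari et al., 2026), which removes the effect we study. To our knowledge, no threshold for the survival of the prior DAG has been established, even for arc-wise priors.

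We make four contributions: a finite-$N$ bound on the probability of dropping any set of prior arcs (Section 3.1); a calibration rule that protects the pathways of every prior DAG (Section 3.2); the sharp threshold at which they can be lost (Section 3.3); and the limiting structure of a draw centred on long pathways (Section 3.4). Section 2 fixes the notation and Section 4 discusses the implications. All proofs are in the Supplementary Material.

## 2 Background and Notation

Let $\mathcal G_0=(V,A_0)$ be a non-empty prior DAG with $N$ nodes. Write $P=\binom N2$ and $\bar d=|A_0|/N$. The sets $\mathrm{An}(v)$ and $\mathrm{De}(v)$ are the ancestors and descendants of $v$ in $\mathcal G_0$, excluding $v$.

For a DAG $\mathcal G=(V,A)$, let $\Pi_v(\mathcal G)$ be the parent set of $v$. We call the arcs in $D(\mathcal G)=A_0\setminus A$ *missing* and those in $A\setminus A_0$ *extra*, and write $\mathcal G_0\subseteq\mathcal G$ if none is missing. Let $R(\mathcal G)$ be the set of ordered pairs of distinct nodes joined by a directed path in $\mathcal G$, and let $R_0=R(\mathcal G_0)$. Our quantity of interest is the number of lost ancestral relations,
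$$\mathsf{Lost}(\mathcal G)=|R_0\setminus R(\mathcal G)|.$$

The Structural Hamming Distance $\mathsf{SHD}(\mathcal G,\mathcal G_0)$ counts the node pairs on which the DAGs differ, a reversal counting once. The divergence $\mathsf{SID}(\mathcal G,\mathcal G_0)$ counts the ordered pairs $(v,v')$ of distinct nodes for which $S=\Pi_v(\mathcal G)$ satisfies one of the following conditions in $\mathcal G_0$:

- $v'\in S$ and $v'\in\mathrm{De}(v)$;
- $v'\notin S$, and $S$ contains a node other than $v$ on a directed path from $v$ to $v'$, or a descendant of such a node;
- $v'\notin S$, and $S$ fails to block (in the sense of d-separation) a path between $v$ and $v'$ that is not directed from $v$ to $v'$.

The contribution of $v$ depends only on its parent set. Moreover, $\mathsf{SID}(\mathcal G,\mathcal G_0)=0$ if and only if $\mathcal G_0\subseteq\mathcal G$ (Peters and Bühlmann, 2015).

LGE has a *decay* $\beta>0$ and a *weight* $w\in(0,1]$. It can be written as
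$$\mathrm P(\mathcal G)=\frac{q^{\mathsf{SHD}(\mathcal G,\mathcal G_0)}\,e^{-\eta\,\mathsf{SID}(\mathcal G,\mathcal G_0)}}{Z},\qquad q=e^{-\beta w/|A_0|},\qquad \eta=\frac{\beta(1-w)}{N(N-1)}.\tag{1}$$
We call the numerator the *mass* of $\mathcal G$. At $w=1$, LGE gives the priors of Imoto et al. (2004) and Castelo and Siebes (2000) built from $\mathcal G_0$. We use the parameters
$$\lambda=N(N-1)q,\qquad\gamma=N\eta,$$
and call them the *error budget* and the *causal penalty*. For $m\le N/2$ anticipated errors, the robust decay of Scutari et al. (2026) sets
$$\lambda=\kappa_wm,\qquad\kappa_w=1+2\bar d(1-w)/w.\tag{2}$$
Their recommended *balance point* is the weight at which $\kappa_w=2$.

If acyclicity and SID are both ignored, the node pairs are independent. For small $q$, a draw then has about $\lambda$ errors, of which about $2q|A_0|\approx2\bar d\lambda/N$ are missing arcs. For a sparse $\mathcal G_0$, this suggests that no arc goes missing until $\lambda$ is of order $N$, and only boundedly many even then. We show that both predictions are false.

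Throughout, $x_+=\max\{x,0\}$, limits are taken as $N\to\infty$, and "with high probability" means with probability tending to one.

## 3 Survival of the Causal Pathways

We first bound how much mass can be gained by dropping prior arcs, and derive a calibration rule from that bound. We then show that the bound gives the exact worst-case threshold, and describe a draw far above it.

### 3.1 A Bound for Every Prior DAG

Dropping an arc costs a factor $q$, but it may permit many extra arcs that would otherwise close a cycle. To measure this gain, define
$$\varphi_1(a)=qa(N-a),\qquad\varphi_2(a,b)=q\min\{a,b\}(N-a-b)+qab\,e^{qN-\eta b},$$
$$\Phi=\max_{a\ge0,\ b\ge1,\ a+b\le N}\big[\min\{\varphi_1(a),\varphi_2(a,b)\}-\eta a\big].\tag{3}$$
The integers $a$ and $b$ are the sizes of the upstream and downstream sets that become separated. Taking $a=0$ shows that $\Phi\ge0$.

**Theorem 3.1.** *For every prior DAG and every $D\subseteq A_0$,*
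$$\mathrm P\{D(\mathcal G)=D\}\le(2qe^{\Phi})^{|D|}\,\mathrm P(\mathcal G_0\subseteq\mathcal G).$$
*Consequently, $\mathrm P(\mathcal G_0\subseteq\mathcal G)\ge\exp\{-2q|A_0|e^{\Phi}\}$.*

*Proof.* See Appendix A. ∎

For independent node pairs, the first statement is an equality with $\Phi=0$. Thus, $e^{\Phi}$ bounds the factor per missing arc by which that approximation can understate the odds.

### 3.2 Calibrating the Causal Penalty

If $\gamma\ge\lambda$, then $\eta\ge q(N-1)$ and $\Phi=0$: the causal term cancels the whole gain. The following inequality converts this into a statement about pathways.

**Lemma 3.2.** *For any two DAGs, $\mathsf{Lost}(\mathcal G)\le(N-1)\,\mathsf{SID}(\mathcal G,\mathcal G_0)$.*

**Corollary 3.3.** *If $\gamma>\lambda$, then for every prior DAG*
$$\mathrm E\,\mathsf{Lost}(\mathcal G)\le(N-1)\,\mathrm E\,\mathsf{SID}(\mathcal G,\mathcal G_0)\le\frac{2\lambda|A_0|}{\gamma-\lambda}.$$

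*Proofs.* See Appendix A. ∎

Given an error budget, we can take $\gamma=2\lambda$ by setting
$$\beta w=|A_0|\log\frac{N(N-1)}{\lambda},\qquad\beta(1-w)=2\lambda(N-1).\tag{4}$$
We call (4) the *pathway rule*. Under it, a draw loses at most $2|A_0|$ ancestral relations on average, although $R_0$ may contain order $N^2$ of them. The resulting odds $w/(1-w)$ are $O(\bar d\log N/\lambda)$. They decrease with the error budget, whereas the balance point does not depend on it.

### 3.3 The Sharp Threshold

Consider sequences of $|A_0|$, $\lambda$ and $\gamma$ with $N\le|A_0|=O(N)$ and $\lambda=o(N)$. These quantities do not depend on how the arcs of $\mathcal G_0$ are arranged, so we can ask for the least favourable arrangement.

**Theorem 3.4.** *Suppose that $\gamma/\lambda\to\xi<\infty$ and $(\log N)/\lambda\to\zeta<\infty$, and that either $\gamma=0$ for all $N$ or $\gamma\to\infty$. Let*
$$\psi=\begin{cases}1/4&\text{if }\gamma=0,\\(1-\xi)_+^2/8&\text{if }\gamma\to\infty.\end{cases}$$

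1. *If $\psi<\zeta$, then $\mathrm P(\mathcal G_0\subseteq\mathcal G)\to1$, uniformly over prior DAGs with $|A_0|$ arcs.*
2. *If $\psi>\zeta$, there are $\delta>0$ and prior DAGs with $|A_0|$ arcs for which $\mathsf{Lost}(\mathcal G)\ge\delta N^2$ with high probability.*

**Corollary 3.5.** *Fix $w$, and suppose that $\kappa_w\to\kappa$ and $\lambda/\log N\to\mu\in[0,\infty]$. The first conclusion of Theorem 3.4 holds if $\mu<\mu_c$, and the second if $\mu>\mu_c$, where*
$$\mu_c=\begin{cases}4&\text{if }w=1,\\\big(\sqrt2+\sqrt{\kappa+1}\big)^2&\text{if }w<1.\end{cases}$$

*Proofs.* See Appendix B. ∎

These results have three consequences.

- *The robust decay tolerates only logarithmically many errors.* By (2), the threshold is $m\sim(\mu_c/\kappa)\log N$. This is $4\log N$ at $w=1$, about $4.95\log N$ at the balance point, and less than $8\log N$ at every fixed weight.
- *Any fixed weight on SID more than doubles the critical budget.* SID suppresses extra arcs that point from a descendant to an ancestor. It does not suppress those between unrelated nodes, which can close cycles through a third part of the graph. This is why $1/4$ becomes $1/8$ and not zero.
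- *The condition $\gamma>\lambda$ has the optimal constant.* Let $\log N\ll\lambda\ll N$. If $\gamma/\lambda\to\xi>1$, the expected loss is $O(N)$ for every sparse prior DAG. If $0<\xi<1$, it can be of order $N^2$.

### 3.4 Fragmentation of Long Pathways

Scutari et al. (2026) calibrate LGE for error rates between 10% and 50%. At a fixed error rate and weight, $\lambda$ is of order $N$. In this regime, even the simplest pathways fail to survive.

Let $\mathcal G_0$ consist of $N/n$ disjoint directed paths with $n$ nodes each. Removing $D(\mathcal G)$ cuts them into *fragments*. Let $r(v)$ be the position of $v$ within its fragment, and define
$$\ell=\frac{N\log^2N}{\lambda}.$$
We write a topological ordering of $\mathcal G$ as a bijection $\sigma:V\to\{1,\dots,N\}$.

**Theorem 3.6.** *Suppose that $\lambda/N$ is bounded away from $0$ and $\infty$, that $n/\log^2N\to\infty$, and that $\gamma n=o(N/\log N)$. Then*
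$$\log Z=\frac\lambda2+(1+o(1))\frac{\lambda}{\log N}.\tag{5}$$
*Furthermore, for every $\varepsilon>0$, the following hold with high probability.*

1. *The number of missing arcs is within a factor $1\pm\varepsilon$ of $\lambda/\log^2N$. All but $\varepsilon N$ nodes lie in fragments whose sizes are within a factor $1\pm\varepsilon$ of $\ell$.*
2. *For every topological ordering $\sigma$ of $\mathcal G$, all but $\varepsilon N$ nodes satisfy $|\sigma(v)/N-r(v)/\ell|\le\varepsilon$.*
3. *Every topological ordering of $\mathcal G$ inverts a fraction between $1/2-\varepsilon$ and $1/2+\varepsilon$ of the pairs in $R_0$. In particular, $\mathsf{Lost}(\mathcal G)\ge(1/2-\varepsilon)|R_0|$.*

*Proof.* See Appendix C. ∎

For any fixed $w$, we have $\gamma=O(\log N)$, so the theorem covers $\log^2N\ll n\ll N/\log^2N$. At $w=1$, it also covers all longer paths, including a single chain through every node.

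A draw therefore retains all but a fraction $O(1/\log^2N)$ of the prior arcs, yet orders the prior's causes and effects no better than a random permutation does. The place of a node in the ordering is determined by its position within its fragment. The position of that fragment along the pathway plays no part. Equation (5) also closes, for these prior DAGs, the gap between the bounds $\lambda/2-O(1)\le\log Z\le\lambda$ of Scutari et al. (2026).

## 4 Discussion and Conclusions

An energy prior can have the prior DAG as its mode and still assign vanishing probability to keeping its pathways. For sparse prior DAGs, our results suggest the following choices.

1. If $\lambda$ is well below $4\log N$, any weight preserves the prior DAG when $N$ is large.
2. If $\lambda$ is larger and the pathways are trusted, use the pathway rule (4).
3. If a fixed weight is used with a large $\lambda$, check the prior probabilities of the ancestral relations of interest before interpreting their posterior probabilities.

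The pathway rule has a cost. A true DAG that lacks a central arc of $\mathcal G_0$ can have its mass reduced by a factor as small as $e^{-\gamma}$. The rule is best suited to prior DAGs that are reliable but incomplete, since their supergraphs incur no causal penalty.

Our results concern the prior distribution. They do not contradict the accuracy of the maximum a posteriori DAGs reported by Scutari et al. (2026), because a mode does not depend on how many DAGs share a feature. Theorem 3.1 and Corollary 3.3 hold at every $N$, but the remaining probabilistic results are asymptotic, and we have not assessed their accuracy for small networks. It remains open how much data are needed to restore the lost pathways, and whether the fraction lost in Theorem 3.6 tends to one.

# Supplementary Material

We use one observation repeatedly. Among the DAGs with missing set $D$, deleting all reversed copies of arcs of $D$ is a map that is at most $2^{|D|}$-to-one. It preserves SHD, and its images satisfy $\mathsf{SHD}=|D|+|A\setminus A_0|$. We call this *removing the reversals*.

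## Appendix A: Proofs from Sections 3.1 and 3.2

### A.1 Two Sources of Intervention Errors

Call an arc $u\to v$ *backward* if $u\in\mathrm{De}(v)$. For a DAG $\mathcal G$ and $S=\Pi_v(\mathcal G)$, define two sets.

- $J_v(\mathcal G)$ consists of the nodes of $\mathrm{An}(v)$ that are neither in $S\cap\mathrm{An}(v)$ nor ancestors in $\mathcal G_0$ of one of its members.
- $K_v(\mathcal G)$ is the union of those sets $\{c\}\cup\mathrm{De}(c)$, $c\in\mathrm{De}(v)$, that intersect $S$.

The set $J_v$ depends only on $S\cap\mathrm{An}(v)$, and it is empty if no arc into $v$ is missing. The set $K_v$ is an increasing function of the set of backward arcs into $v$, and it is empty if there are none.

**Lemma A.1.** $\mathsf{SID}(\mathcal G,\mathcal G_0)\ge\sum_v\{|J_v(\mathcal G)|+|K_v(\mathcal G)|\}$.

*Proof.* If $j\in J_v$, a directed path from $j$ to $v$ in $\mathcal G_0$ contains no member of $S$ and no collider. It is unblocked, so $(v,j)$ is counted.

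If $y\in K_v$, then $y\in\mathrm{De}(v)$, so $(v,y)$ is counted when $y\in S$. Otherwise, take $c$ as in the definition of $K_v$. It lies on a directed path from $v$ to $y$, and $S$ contains $c$ or a descendant of $c$, so $(v,y)$ is again counted. Finally, $J_v\subseteq\mathrm{An}(v)$ and $K_v\subseteq\mathrm{De}(v)$ are disjoint. ∎

*Proof of Lemma 3.2.* Suppose that $j$ fails to reach some node of $\mathrm{De}(j)$ in $\mathcal G$. Let $v$ be the first such node in a topological ordering of $\mathcal G_0$. If $j\notin J_v$, then $j$ equals, or is an ancestor of, some $s\in\Pi_v(\mathcal G)\cap\mathrm{An}(v)$. By the choice of $v$, either $j=s$ or $j$ reaches $s$ in $\mathcal G$. Then $j$ reaches $v$, a contradiction.

Hence, at most $\sum_v|J_v|\le\mathsf{SID}$ nodes lose a descendant, and each loses at most $N-1$. ∎

### A.2 Restoring the Missing Arcs

*Proof of Theorem 3.1.* We use a Peierls-type argument, repairing one node at a time. Define
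$$\widehat W(\mathcal G)=q^{|A\setminus A_0|}\exp\Big\{-\eta\sum_v(|J_v|+|K_v|)\Big\},\qquad\widehat Z(D)=\sum_{\mathcal G:\,D(\mathcal G)=D}\widehat W(\mathcal G).$$
Removing the reversals leaves each $J_v$ unchanged and can only shrink each $K_v$. By Lemma A.1, the mass of $\{D(\mathcal G)=D\}$ is therefore at most $(2q)^{|D|}\widehat Z(D)$. The mass of $\{\mathcal G_0\subseteq\mathcal G\}$ is exactly $\widehat Z(\emptyset)$.

Let $D\neq\emptyset$, and let $v$ be the first head of an arc of $D$ in a topological ordering of $\mathcal G_0$. Let $D_v$ be the arcs of $D$ with head $v$. Since $\Phi\ge0$, the first claim follows by iterating
$$\widehat Z(D)\le e^{\Phi}\,\widehat Z(D\setminus D_v),\tag{6}$$
which we now prove.

*The repair.* Take $\mathcal G$ with $D(\mathcal G)=D$. Partition $V$ into
$$J=J_v(\mathcal G),\qquad B=\{v\}\cup\mathrm{De}(v),\qquad C=V\setminus(J\cup B),$$
and put $a=|J|$ and $b=|B|$. If $\varphi_1(a)\le\varphi_2(a,b)$, delete all extra arcs entering $J$ from outside. Otherwise, proceed in two steps.

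1. For each $j\in J$ that has a parent in $B$, delete all backward arcs into $j$. Since $B\subseteq\mathrm{De}(j)$, no arc from $B$ to $J$ remains.
2. If $a\le b$, delete all extra arcs from $C$ to $J$. If $a>b$, delete all arcs from $B$ to $C$. The latter are extra, because no arc of $\mathcal G_0$ leaves $B$.

After these deletions, either no arc leaves $B$, or no extra arc enters $J$ from outside. Now add $D_v$, and call the result $\mathcal G'$. Its missing set is $D\setminus D_v$.

*Acyclicity.* By the choice of $v$, all arcs of $\mathcal G_0$ with heads in $\mathrm{An}(v)$ belong to $\mathcal G$. Hence, every node of $\mathrm{An}(v)\setminus J$ reaches $v$ in $\mathcal G$, and cannot be reached from $v$.

A simple cycle in $\mathcal G'$ would consist of one restored arc $u\to v$ and a path from $v$ to $u$ made of undeleted arcs of $\mathcal G$. Therefore $u\in J$, and this path leaves $B$ and enters $J$. If no arc leaves $B$, that is impossible. If no extra arc enters $J$, the path enters it through an arc of $\mathcal G_0$. The tail of that arc is in $\mathrm{An}(v)\setminus J$ and is reached from $v$, which is also impossible. Thus, $\mathcal G'$ is a DAG.

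*The change in $\widehat W$.* For $u\ne v$, the set $J_u$ is unchanged. Indeed, it is empty before and after the repair if $u\in J$. No parent of $u$ is deleted if $u\in B$. If $u\in C$, any deleted parent lies in $B$ and so is not in $\mathrm{An}(u)$.

The set $J_v$ goes from size $a$ to size $0$, and no $K_u$ grows. For each $j$ treated in step 1, $K_j$ contains $B$ before the repair and is empty after it. If $f$ arcs are deleted and $g$ nodes are treated in step 1, it follows that
$$\widehat W(\mathcal G)\le\widehat W(\mathcal G')\,q^fe^{-\eta a-\eta bg}.$$

*Summing over preimages.* No arc into $v$ is deleted. Hence, $\mathcal G'$ and $D$ determine $\Pi_v(\mathcal G)$, and with it $J$, $B$, $C$ and the repair that was used. The DAG $\mathcal G$ is then determined by the deleted arcs.

For the first repair, the sum of $q^f$ is at most $(1+q)^{a(N-a)}\le e^{\varphi_1(a)}$. For the second, the set of parents deleted at $j$ in step 1 is either empty or contains a member of $B$. The sum of $q^fe^{-\eta bg}$ is therefore at most
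$$\big\{1+e^{-\eta b}qb(1+q)^N\big\}^a\,(1+q)^{\min\{a,b\}(N-a-b)}\le e^{\varphi_2(a,b)}.$$
This proves (6). Summing the first claim over $D$ gives $1\le(1+2qe^\Phi)^{|A_0|}\,\mathrm P(\mathcal G_0\subseteq\mathcal G)$, and hence the second. ∎

*Proof of Corollary 3.3.* Fix $q$, write $Z(\eta)$ for the normalising constant, and let $\eta'=q(N-1)=\lambda/N$. At $\eta'$ we have $\Phi=0$, so Theorem 3.1 gives $Z(\eta')\le e^{2q|A_0|}\widehat Z(\emptyset)$. Also, $Z(\eta)\ge\widehat Z(\emptyset)$. By Jensen's inequality,
$$(\eta-\eta')\,\mathrm E\,\mathsf{SID}\le\log\mathrm E\,e^{(\eta-\eta')\mathsf{SID}}=\log\frac{Z(\eta')}{Z(\eta)}\le2q|A_0|.$$
Substitute $\eta-\eta'=(\gamma-\lambda)/N$ and apply Lemma 3.2. ∎

## Appendix B: Proofs from Section 3.3

### B.1 Below the Threshold

*Proof of Theorem 3.4, part 1.* We always have $\Phi\le\max_a\varphi_1(a)\le qN^2/4$. If $\gamma\to\infty$, put $s=\min\{a,b\}$ and use $be^{-\eta b}\le1/\eta$ to obtain
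$$\varphi_2(a,b)-\eta a\le qs(N-2s)-\eta s+\frac{qN^2e^{qN}}{\gamma}\le\frac{(qN^2-\gamma)_+^2}{8qN^2}+o(\lambda).$$
In both cases, $\Phi\le(\psi+o(1))\lambda$. If $\psi<\zeta$, then $\lambda\sim(\log N)/\zeta$ and $q|A_0|e^\Phi\le N^{-1+\psi/\zeta+o(1)}\to0$. The claim follows from Theorem 3.1. ∎

### B.2 Above the Threshold

*Proof of Theorem 3.4, part 2.* Note that $\lambda\to\infty$, because $\zeta$ is finite.

*The prior DAG.* Fix $\alpha\in(0,1/2)$, and let $c=1-2\alpha$ and $h=\lfloor N/\log N\rfloor$. Take a directed path $u_0\to\dots\to u_h$, the *neck*. Attach a set $X$ of $\lfloor\alpha N\rfloor$ parents to $u_0$ and a set $Y$ of $\lfloor\alpha N\rfloor$ children to $u_h$. Arrange the remaining $(c+o(1))N$ nodes in a separate directed path $C$. This uses $N-2$ arcs. Add forward arcs within $C$ until there are $|A_0|$.

Let $\mathcal E$ be the event that $u_h$ is not an ancestor of $u_0$ in $\mathcal G$. We show that $\mathrm P(\mathcal E)\to0$. Put
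$$\theta_0=1-\frac{c^2}2-\alpha^2-\alpha c,\qquad\theta_1=1-\frac{c^2}2-\alpha^2\,\mathbb 1\{\gamma>0\}.$$

*A lower bound on $Z$.* Let $U$ be the set of ordered pairs of distinct nodes outside the neck that are non-adjacent in $\mathcal G_0$. Exclude those pointing backwards along $C$ and, if $\gamma>0$, those from $Y$ to $X$. Then $|U|=(\theta_1+o(1))N^2$.

Delete one neck arc $u_{i-1}\to u_i$ and add $j=\lfloor\theta_1\lambda\rfloor$ node-disjoint arcs from $U$. Let $X^+\subseteq X$ and $Y^+\subseteq Y$ consist of the heads of added arcs. The result is acyclic, because every arc points forwards in the ordering
$$X\setminus X^+,\quad u_i,\dots,u_h,\quad Y\setminus Y^+,\quad C,\quad X^+,\quad u_0,\dots,u_{i-1},\quad Y^+.$$

If $\gamma>0$, no added arc is backward. Each node other than $u_i$ then has the same parent set as in some DAG containing $\mathcal G_0$, so it contributes nothing to SID. The empty parent set of $u_i$ fails only for its $|X|+i$ ancestors. Thus, $\eta\,\mathsf{SID}\le(\xi\alpha+o(1))\lambda$, which also holds when $\gamma=0$.

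There are $h$ choices of $i$, and $hq$ is at least a constant multiple of $1/N$. There are at least $(|U|-4Nj)^j/j!$ choices of added arcs, and $j=o(N)$. Stirling's formula gives
$$\log Z\ge\{\theta_1-\xi\alpha-\zeta-o(1)\}\lambda.\tag{7}$$

*An upper bound on the mass of $\mathcal E$.* Fix an integer $T$ and a missing set $D$ of size $k$. Divide $C$ in advance into at most $(k+1)T^2$ intervals, each with at most $\lceil N/\{(k+1)T^2\}\rceil$ nodes.

Every $\mathcal G\in\mathcal E$ has a topological ordering in which $u_0$ precedes $u_h$. Cut it into $T$ consecutive slices of size at most $\lceil N/T\rceil$, and let $s_0$ be the slice containing $u_0$. Label an interval $s$ if it lies entirely in slice $s$, and *mixed* otherwise. Given $D$, the labels and $s_0$ take at most $M_T^{k+1}$ values, where $M_T=T(T+1)^{T^2}$.

Along $C$, the slice index is non-decreasing between missing arcs, so it changes at most $(k+1)T$ times. Singleton intervals are never mixed. Hence, the mixed intervals contain at most $2N/T$ nodes.

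Disregard for now the at most $k$ nodes of $X\cup Y$ whose prior arc is missing. The labels and $s_0$ rule out three disjoint families of arcs:

- those from $Y$ to $X$, which number $(\alpha^2+o(1))N^2$;
- those within $C$ from a higher to a lower label, which number at least $\{c^2/2-O(1/T)-o(1)\}N^2$;
- those from a node of $C$ labelled above $s_0$ to $X$, or from $Y$ to a node of $C$ labelled below $s_0$, which number at least $\{\alpha c-O(1/T)-o(1)\}N^2$.

Here the constants in $O(1/T)$ are absolute. Allowing every arc at the disregarded nodes leaves at most $\{\theta_0+O(1/T)+o(1)\}N^2+2kN$ possible extra arcs.

Remove the reversals, bound the SID factor by one, and sum over the extra arcs, the labels and $D$. The mass of $\mathcal E$ is at most
$$M_T\,e^{\{\theta_0+O(1/T)+o(1)\}\lambda}\,\big(1+2qM_Te^{2qN}\big)^{|A_0|}.$$
The last factor tends to one, since $qN\to0$ and $|A_0|=O(N)$. As $T$ is arbitrary, (7) gives
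$$\limsup\lambda^{-1}\log\mathrm P(\mathcal E)\le\zeta-(\theta_1-\theta_0-\xi\alpha).$$

*The choice of $\alpha$.* If $\gamma=0$, the term in parentheses is $\alpha(1-\alpha)$, which exceeds $\zeta$ for $\alpha$ near $1/2$. If $\gamma\to\infty$, it is $\alpha(1-\xi-2\alpha)$, which equals $\psi>\zeta$ at $\alpha=(1-\xi)/4$. In either case, $\mathrm P(\mathcal E)\to0$.

*The loss.* Since $Z\ge1$, relaxing acyclicity gives $\mathrm E\,2^{\mathsf{SHD}}\le(1+4q)^P\le e^{2\lambda}$. With high probability, therefore, $\mathsf{SHD}\le4\lambda$ and only $o(N)$ nodes touch an extra arc. A directed path from an untouched node of $X$ to an untouched node of $Y$ must visit $u_0$ and then $u_h$. This is impossible outside $\mathcal E$, so $\mathsf{Lost}(\mathcal G)\ge(\alpha^2-o(1))N^2$ with high probability. ∎

*Proof of Corollary 3.5.* If $\mu=0$, apply Theorem 3.1 with $\Phi\le qN^2/4=o(\log N)$. Otherwise, $\zeta=1/\mu$, which settles $w=1$. For $w<1$, equation (1) gives $\gamma\sim\frac12(\kappa-1)\log(1/q)\to\infty$. Hence, $\xi=(\kappa-1)/\mu$, with $1/\infty=0$. If $\mu=\infty$, then $\psi>\zeta=0$. For finite $\mu$, the sign of $\psi-\zeta$ is that of $(\mu-\kappa+1)_+^2-8\mu$, which is that of $\mu-\mu_c$. ∎

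## Appendix C: Proofs from Section 3.4

### C.1 Counting the Supergraphs of Disjoint Paths

Write $t=1/(1+q)$, $p=1-t$ and $\tau=\log(1+q)$. For a vector $\mathbf n=(n_1,\dots,n_k)$ of non-negative integers with sum $|\mathbf n|$, let $H$ be the disjoint union of directed paths of these sizes.

Join each non-adjacent pair by an undirected edge, independently with probability $p$. Let $z(\mathbf n)$ be the expected number of orientations of these edges that form a DAG together with $H$. Since $p/t=q$,
$$\sum_{\mathcal G\supseteq H}q^{|A\setminus A(H)|}=(1+q)^{\binom{|\mathbf n|}2-|A(H)|}\,z(\mathbf n).\tag{8}$$

We need three properties of $z$.

*Cutting.* Cutting a path in two does not decrease $z$. Every admissible orientation remains admissible if the cut pair, when it receives an edge, keeps its former direction.

*Slicing.* Split each path into $T$ consecutive, possibly empty, segments. Let slice $s$ consist of the $s$-th segments, with size vector $\mathbf n^s$. The orientations with no arc from a later slice to an earlier one contribute exactly $\prod_sz(\mathbf n^s)$ to $z(\mathbf n)$. Indeed, edges between slices have forced directions, and the slices are independent.

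*Generating function.* Every non-empty DAG containing $H$ has a source, and each source is the first node of a path. The orientations in which the first nodes of a set $I$ of non-empty paths are all sources contribute $t^{\binom{|I|}2}z(\mathbf n-\mathbf 1_I)$. Inclusion–exclusion over sources, as in Robinson (1973), gives
$$\sum_{\mathbf n}z(\mathbf n)\mathbf x^{\mathbf n}=\frac1{F_{\{1,\dots,k\}}(\mathbf x)},\qquad F_S(\mathbf x)=\sum_{I\subseteq S}(-1)^{|I|}t^{\binom{|I|}2}\prod_{i\in I}x_i.\tag{9}$$

The polynomial $F_S$ is the partition function of a soft-core repulsive lattice gas at negative fugacities. The next proof uses the Dobrushin–Shearer induction for such gases (Scott and Sokal, 2005, Section 5).

**Lemma C.1.** *For $\mathbf n\ne\mathbf 0$, let $y_i=\sqrt{n_i/(p|\mathbf n|)}$. Then*
$$z(\mathbf n)\le\prod_i(1+y_i)\exp\big\{2\sqrt{p|\mathbf n|n_i}\big\}.$$

*Proof.* We may discard empty paths. Let $K=\prod_i(1+py_i)$, and consider the box $0\le x_i\le y_i/\{(1+y_i)K\}$. We show by induction on $|S|$ that, throughout this box,
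$$F_S>0\qquad\text{and}\qquad F_{S\setminus i}\le(1+y_i)F_S\quad\text{for all }i\in S.$$
This holds for $F_\emptyset=1$. Let $S'=S\setminus i$. Since $F_{S'}$ is affine in each coordinate, replacing $x_j$ by $tx_j$ for $j\in S'$ changes it to $tF_{S'}+pF_{S'\setminus j}\le(1+py_j)F_{S'}$. Such replacements stay in the box, so $F_{S'}(t\mathbf x)\le KF_{S'}(\mathbf x)$. Therefore,
$$F_S(\mathbf x)=F_{S'}(\mathbf x)-x_iF_{S'}(t\mathbf x)\ge F_{S'}(\mathbf x)/(1+y_i),$$
which completes the induction.

Let $\mathbf x$ be the upper corner of the box. The rational function $s\mapsto1/F_{\{1,\dots,k\}}(s\mathbf x)$ has non-negative Taylor coefficients and no pole in $[0,1]$. By Pringsheim's theorem, its series converges at $s=1$. Hence, $z(\mathbf n)\mathbf x^{\mathbf n}\le\prod_i(1+y_i)$. Finally, $\mathbf x^{-\mathbf n}\le\prod_i\exp\{n_i/y_i+p|\mathbf n|y_i\}$. ∎

For the matching lower bound, let $h_k(N)$ be the sum of $z(\mathbf n)$ over vectors of length $k$ with $|\mathbf n|=N$.

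**Lemma C.2.** *Let $1\le M<k$ be an integer and $a=(k-M)\tau$. For every $N\ge1$,*
$$N^{-1}\log h_k(N)\ge(1-1/M)(2\sqrt a-a)-M\tau.$$

*Proof.* Cutting a topological ordering into two slices gives $h_k(N+N')\le h_k(N)h_k(N')$. By Fekete's lemma, $h_k(N)\ge\rho^{-N}$, where $\rho$ is the radius of convergence of $\sum_Nh_k(N)x^N$.

By (9), $\sum_Nh_j(N)x^N=1/f_j(x)$, where $f_j(x)=\sum_i\binom jit^{\binom i2}(-x)^i$. In particular, $\rho>0$. Since $h_j\le h_k$ for $j\le k$, all these series converge, and $f_j>0$, on $[0,\rho)$. Comparing coefficients gives
$$f_j(x)=f_{j-1}(x)-xf_{j-1}(tx),\qquad f_j'(x)=-jf_{j-1}(tx).$$

For $0<x<\rho$, put $g_j(x)=xf_{j-1}(tx)/f_j(x)$. Then $jg_j(x)=-xf_j'(x)/f_j(x)$ is the mean of the distribution proportional to $h_j(N)x^N$, so $g_j$ is positive and increasing. For $2\le j\le k$,
$$\begin{aligned}\log\Big(1+\frac1{g_j(x)}\Big)&=\log\frac{f_{j-1}(x)}{xf_{j-1}(tx)}=-\log x-(j-1)\int_{tx}^xg_{j-1}(s)\frac{ds}s\\&\le-\log x-(j-1)\tau\,g_{j-1}(tx).\end{aligned}$$
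Writing $b_i=g_{k-i}(t^ix)$, we obtain
$$\log(1+1/b_i)+ab_{i+1}\le-\log x+M\tau,\qquad0\le i<M.$$
For every $b>0$,
$$\log(1+1/b)+ab\ge\frac1{1+b}+a(1+b)-a\ge2\sqrt a-a.$$
Sum over $i$ and discard the two non-negative boundary terms. This gives $(M-1)(2\sqrt a-a)\le M(-\log x+M\tau)$. Letting $x\uparrow\rho$ completes the proof. ∎

### C.2 The Fragments and Their Ordering

*Proof of Theorem 3.6.* Write $L=\log N$. Then $qN=O(1)$, $\log(1/q)=L+O(1)$ and $\lambda/L=LN/\ell$.

*The lower bound on $Z$.* Apply Lemma C.2 with $k=\lfloor\lambda/L^2\rfloor$ and $M=\lceil L\rceil$ to obtain $\log h_k(N)\ge(2-o(1))\lambda/L$. The sum defining $h_k(N)$ has at most $\binom{N+k}k=e^{o(N/L)}$ terms. Some $\mathbf n$ therefore satisfies $\log z(\mathbf n)\ge(2-o(1))\lambda/L$.

List the nodes of $\mathcal G_0$ one path after another, and divide the list into consecutive blocks of sizes $n_1,\dots,n_k$. Let $D$ be the set of prior arcs joining different blocks. Then $|D|\le k$. The fragment sizes arise from $\mathbf n$ by further cutting, so their value of $z$ is at least $z(\mathbf n)$.

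In (8), requiring the pairs in $D$ to be non-adjacent reduces the sum by a factor of at most $(1+2q)^{|D|}=O(1)$. Also, SID never counts a pair in different components of $\mathcal G_0$, so $\eta\,\mathsf{SID}\le\gamma n=o(N/L)$. Including the factor $q^{|D|}$ gives
$$\log Z\ge P\log(1+q)+(1-o(1))\lambda/L.\tag{10}$$

*The mass of a profile.* Fix $T$. Given $\mathcal G$ and a topological ordering $\sigma$, let slice $s$ contain the nodes with $(s-1)/T<\sigma(v)/N\le s/T$. From now on, $k=|D(\mathcal G)|+N/n$ denotes the number of fragments. Number the fragments along the list above, and let $n_{is}$ be the number of nodes of fragment $i$ in slice $s$. We call the array $(n_{is})$ a *profile*. It determines the missing set and the slices.

Remove the reversals, bound the SID factor by one, and use (8) with the slicing property. The DAGs that admit a given profile have total mass at most
$$(1+q)^P(2q)^{k-N/n}\prod_sz(\mathbf n^s).\tag{11}$$
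We apply Lemma C.1, noting that $p|\mathbf n^s|=(1+o(1))L^2/(\ell T)$.

By concavity, the product of all the factors $1+y_i$ is $\exp\{O(k\log(2N/k))\}$. The number of profiles with $k$ fragments is at most $\binom{N+kT}{kT}$, which satisfies the same bound. These constants may depend on $T$. Uniformly in $1\le k\le N$,
$$k\log(2N/k)=o(kL+N/L),$$
as is seen by treating $k\le N/L^{3/2}$ and $k>N/L^{3/2}$ separately. Moreover, $LN/n=o(N/L)$.

Hence, the logarithm of (11), even after multiplication by the number of profiles with $k$ fragments, is at most
$$P\log(1+q)-kL+2L\sum_{i,s}\sqrt{\frac{n_{is}}{\ell T}}+o\{L(k+N/\ell)\}.$$
We complete the square by defining
$$Q=\sum_{i,s}\Big(\sqrt{\frac{n_{is}}\ell}-\frac1{\sqrt T}\Big)^2=\frac N\ell+k-2\sum_{i,s}\sqrt{\frac{n_{is}}{\ell T}}.$$
The triangle inequality gives $|\sqrt k-\sqrt{N/\ell}|\le\sqrt Q$, and so $k\le2Q+2N/\ell$. The bound becomes
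$$P\log(1+q)+(1+o(1))\lambda/L-(1-o(1))LQ,\tag{12}$$
uniformly over profiles.

Summing over the at most $N$ values of $k$ gives an upper bound matching (10). Since $P\log(1+q)=\lambda/2+O(1)$, this proves (5).

Comparing (12) with (10) also shows that, for every $\delta>0$, the probability that some topological ordering has $Q>\delta N/\ell$ tends to zero. Letting $\delta$ decrease slowly, we may assume that $Q=o(N/\ell)$ for every topological ordering of $\mathcal G$.

*Part 1.* It follows that $k\sim N/\ell$. Since $N/n=o(N/\ell)$, we have $|D(\mathcal G)|\sim\lambda/L^2$. Let $e_i=\sum_s|n_{is}-\ell/T|$. By the Cauchy–Schwarz inequality,
$$\sum_ie_i\le\ell\sqrt Q\,\big(\sqrt{N/\ell}+\sqrt k\big)=o(N).$$
Call fragment $i$ *regular* if $e_i\le\ell/T$. Its size is then within a factor $1\pm1/T$ of $\ell$. An irregular fragment has at most $\ell+e_i\le(T+1)e_i$ nodes, so the irregular fragments contain $o(N)$ nodes in total.

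*Part 2.* If $v$ lies in fragment $i$ and slice $s$, then $\sum_{s'<s}n_{is'}<r(v)\le\sum_{s'\le s}n_{is'}$. In a regular fragment, this implies
$$|\sigma(v)/N-r(v)/\ell|\le2/T.\tag{13}$$

*Part 3.* There are $N(n-1)/2$ pairs in $R_0$. Of these, $o(Nn)$ meet an irregular fragment, and $O(N\ell)=o(Nn)$ lie within one regular fragment.

Consider the pairs $(u,v)$ drawn from two given distinct regular fragments of the same path. A fraction $1/2-O(1/T)-o(1)$ satisfy $r(u)-r(v)>4\ell/T$, and by (13) they are inverted by $\sigma$. A fraction $1/2-O(1/T)-o(1)$ satisfy $r(v)-r(u)>4\ell/T$, and they are not inverted. The constants here are absolute, and an inverted pair cannot belong to $R(\mathcal G)$. Taking $T$ large in terms of $\varepsilon$ proves all three parts. ∎
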